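\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Unified Certification Approach to the Minimax Regret of High-Dimensional Generalized Tensor Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential decisions are often made from tensor contexts whose number of entries $D$ far exceeds the number $m$ of degrees of freedom of the reward parameter. For generalized linear rewards and well-conditioned sub-Gaussian contexts, Li, Yang, Wang and Tang proved a structure-independent regret bound of order $T^{2/3}$. Under the same assumptions, we show that the regret with $K$ arms can be reduced to
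\[
\min\Big\{T/\sqrt D,\ \ m^{1/3}D^{-1/6}T^{2/3},\ \ \sqrt{mT}+D^{1/10}T^{3/5},\ \ \sqrt{KmT},\ \ \sqrt{DT}\Big\},
\]
up to a factor $(KDT)^\epsilon$ for any $\epsilon>0$. We prove a matching lower bound for sparse tensors at all horizons and numbers of arms, and for low-rank tensors in an explicit range. The minimax regret therefore has an intermediate $T^{3/5}$ regime. We reach it with a new certificate for prediction errors that applies to every low-dimensional structure.
\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly sees the features of several arms, pulls one, and observes the reward of that arm alone. Recommendation and treatment selection are standard applications. Their rewards are often clicks or counts, which calls for a generalized linear model.

When the features describe interactions among several entities, they form a large tensor, and learning must rely on a structure such as sparsity or low-rankness. Li, Yang, Wang and Tang \cite{LYWT} treated these structures together through an explore-then-commit algorithm, G-ELTC. Their structure-independent theorem gives regret $\tilde O(d^{N/3}r^{1/3}T^{2/3})$ for tensors of order $N$, side $d$ and multi-linear rank $r$. It comes with no lower bound. Rates of order $\sqrt T$ are known, but they either need smooth or diverse contexts \cite{SWB,RZ,LKL}, or pay polynomially for the number of arms \cite{ACFS,FR} or for the ambient dimension \cite{LLZ}.

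This paper asks for the best possible regret in the model of \cite{LYWT}. The answer can be polynomially smaller than the best of the bounds that the known approaches give in this model. Our contributions are the following.
\begin{itemize}
\item We prove the structure-independent bound displayed in the abstract (Theorem~\ref{thm:upper}). It improves the rate of \cite{LYWT} for each structure studied there. Four of its terms come from standard methods. The term $\sqrt{mT}+D^{1/10}T^{3/5}$ is, to our knowledge, new even for sparse linear models.
\item We prove a matching lower bound with independent arms (Theorem~\ref{thm:lower}). It determines the minimax rate under entry-wise sparsity for all $K$ and $T$. For $N\ge3$ and $2\le r\le d^{1/(N-1)}$, it does so under tensor low-rankness whenever $T\le d^{4N-5}$ or $K\le d^{N-2}/r$.
\item The main tool is an error certificate (Theorem~\ref{thm:cert}). Under any prior, a large prediction error at a sub-Gaussian context becomes visible in the posterior, even if the data are too few to correct it.
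\end{itemize}
The results are statistical. Our algorithm enumerates a net and, unlike G-ELTC, does not run in polynomial time.

\section{Preliminaries and Notations}

Tensors lie in $\mathbb R^{d_1\times\cdots\times d_N}$, and $D=d_1\cdots d_N$. We identify a tensor with its vectorization, so that $\ip{\cdot}{\cdot}$ is the entry-wise inner product and $\|\cdot\|$ is the Frobenius norm. For a positive semidefinite $D\times D$ matrix $V$, $\|V\|$ is the operator norm and $\|x\|_V^2=x^\top Vx$. For a random variable, $\|\cdot\|_p$ is the $L_p$ norm. A tensor has multi-linear rank at most $r$ if each of its $N$ unfoldings has rank at most $r$.

Throughout, $K,D,T\ge2$, $H=KDT$ and $\Lambda=\log H$. Constants $c,C$ depend only on the model parameters $N,\nu,R,\mu$ and, where it appears, on the moment order $p$. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $A\le C\Lambda^CB$.

A \emph{structure} is a known subset $\bS$ of the unit ball. The upper bound uses the first of the following notions, and the lower bound uses the second.

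\begin{definition}[Structural dimension]
$\bS$ has structural dimension at most $m\in[1,D]$ if, for every $\delta\in(0,1]$, it contains a $\delta$-net with at most $(3D/\delta)^m$ points.
\end{definition}

\begin{definition}[Rich structure]
Let $s\le D/h^2$. The structure $\bS$ is $(h,s)$-rich if the $D$ entries can be partitioned into $h\times h$ matrices, called cells, so that $\bS$ contains every tensor of norm at most one that has at most $s$ nonzero cells, each of rank one.
\end{definition}

\begin{remark}
The value $m=D$ is always valid. Suppose that a regularizer satisfies $\mathcal R(\theta-\theta')^2\le\phi\|\theta-\theta'\|^2$ on $\bS$, and that its unit ball has Gaussian width $\mathfrak w$. Sudakov's inequality covers each ball in $\bS$ by $\exp(C\phi\mathfrak w^2)$ balls of half the radius. Hence we may take $m\le C(1+\phi\mathfrak w^2)$, which is the complexity measure of \cite{LYWT}.
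\end{remark}

\section{Problem Setting}

In round $t\in[T]$ the agent sees an arm set $\bX_t=(x_{t,1},\dots,x_{t,K})$, pulls one context $x_t$ from it, and receives
\[
y_t=\mu(\ip{x_t}{\theta^*})+\varepsilon_t .
\]
Given the past, the arm set and the pull, $\varepsilon_t$ is centered and $R$-sub-Gaussian. We call $\ip{x}{\theta^*}$ the \emph{score} of $x$. The regret is
\[
R_T=\sum_{t\in[T]}\Big(\max_{a\in[K]}\mu(\ip{x_{t,a}}{\theta^*})-\mu(\ip{x_t}{\theta^*})\Big).
\]
The agent knows $T$, $\bS$, $\mu$, $R$ and the constant $\nu$ below.

\begin{assumption}[Context distribution]\label{as1}
The contexts are drawn independently, and independently of the past, from an unknown law $Q$. For some $\nu\ge1$, all $u\in\mathbb R^D$ and all $v>0$,
\[
\E[xx^\top]\succeq \frac{I}{\nu D},\qquad \PP\big(|\ip xu|>v\|u\|\big)\le2\exp\Big(-\frac{Dv^2}{2\nu}\Big).
\]
\end{assumption}

\begin{assumption}[Bounded norm]\label{as2}
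$\theta^*\in\bS$, so that $\|\theta^*\|\le1$, and $\|x\|\le1$ almost surely.
\end{assumption}

\begin{assumption}[Inverse link function]\label{as3}
On $[-1,1]$, $\mu$ is twice continuously differentiable and $\mu'>0$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{LYWT}, where the sub-Gaussian scale is written as $D^{-1/2}$ with no constant. Our upper bound holds for every $\nu\ge1$, and our lower bound for every $\nu>1$. In the exponential-family model of \cite{LYWT}, $\mu$ is the derivative of a log-partition function, so it is automatically smooth and nondecreasing. We assume no density, margin or diversity condition.
\end{remark}

\section{Main Results}

We first give the error certificate and the algorithm built on it. We then state the regret bounds and specialize them.

\subsection{The Unified Algorithm}

Pulling nearly optimal arms is cheap, and it controls their mean squared prediction error. To compare $K$ arms, however, we must also control errors that occur with probability $1/K$. This is the source of the factor $\sqrt K$ in $\sqrt{KmT}$. Explore-then-commit avoids the factor by estimating the whole parameter from expensive uniform pulls. We use uniform pulls mainly to find out \emph{where} the prediction is wrong, and we correct it with cheap pulls. The following theorem makes this possible.

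\begin{theorem}[Error certificate]\label{thm:cert}
For every even $p\ge2$ there is $C_p\ge1$, depending only on $p$ and $\nu$, with the following property. Let $\theta$ be a random point of the unit ball. Let $Z_1,\dots,Z_J\in\mathbb R^D$, with $J\ge C_p\log T$, be conditionally independent given $\theta$. Suppose that all these variables take finitely many values, and that
$\E[(Z_i-\theta)(Z_i-\theta)^\top\mid\theta]\preceq\Gamma$
for a fixed matrix $\Gamma$. For a fixed $\bar\theta$ in the unit ball, put
\[
w(x)=\max_{0\le i\le J}\E\big[\,|\ip{x}{\theta-\bar\theta}|\ \big|\ Z_1,\dots,Z_i\big],\qquad
\omega(x)=\Big(\frac{\|\Gamma x\|^2}{D}\Big)^{1/4}+\frac1T .
\]
If $x\sim Q$ is independent of $(\theta,Z_1,\dots,Z_J)$, and $Q$ satisfies Assumptions~\ref{as1} and~\ref{as2}, then
\begin{equation}\label{eq:cert}
\E\left(\frac{|\ip{x}{\theta-\bar\theta}|}{w(x)+\omega(x)}\right)^p\le C_pDT .
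\end{equation}
\end{theorem}

\begin{remark}
The usual confidence width is $\|x\|_\Gamma$. Apart from $1/T$, the width $\omega(x)$ is at most the geometric mean of $\|x\|_\Gamma$ and $\sqrt{\|\Gamma\|/D}$. If $\Gamma$ is a multiple of $I$ and $\|x\|=1$, the gain is a factor $D^{1/4}$, which is the ratio between the estimation and detection radii of a Gaussian mean.
\end{remark}

Fix $p$ and set
\[
J=\lceil C_p\log T\rceil,\quad \beta=(C_pH^2)^{1/p},\quad B=\sqrt{mT}+D^{1/10}T^{3/5},\quad \eta=\frac mB,\quad n_\ell=2^{\ell-1}\lceil B\sqrt D\rceil\ \ (\ell\ge1).
\]
The algorithm is needed only for $T>mD$, and then $\eta\le1$. It has four components.

\emph{Binary feedback and pilot.} Let $\bM\subseteq\bS$ be a $T^{-2}$-net with $\log|\bM|\lesssim m$. Put $Y=1+\max_{[-1,1]}\mu'+CR\sqrt\Lambda$ and $f=(\mu-\mu(0))/Y$. We replace $y_t$ by a random sign $z_t$ whose mean is $(y_t-\mu(0))/Y$ clipped to $[-1,1]$. The first $n_0$ pulls are uniform, and the pilot $\hat\theta$ minimizes $\sum_{t\le n_0}(z_t-f(\ip{x_t}\theta))^2$ over $\bM$. We choose $n_0\lesssim m\sqrt T$ so that the error bound of Lemma~\ref{lem:pilot} is at most $T^{-1/4}$.

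\emph{Bands and elimination.} After epoch $\ell$ we hold an interval $c_\ell(x)\pm\tau_\ell(x)$ for the score of every $x$. We also hold a rule $\bA_\ell$ that gives the active arms of any arm set $\bX=(x_1,\dots,x_K)$. Initially $c_0=0$, $\tau_0=\min\{1,\sqrt{6\nu\Lambda/D}\}$ and $\bA_0(\bX)=[K]$. Afterwards,
\begin{equation}\label{eq:elim}
\bA_\ell(\bX)=\Big\{a\in\bA_{\ell-1}(\bX):\ (c_\ell+\tau_\ell)(x_a)\ge\max_{a'\in\bA_{\ell-1}(\bX)}(c_\ell-\tau_\ell)(x_{a'})\Big\}.
\end{equation}
We measure the width of a band by $\Phi(\tau,\bA,\bX)=\big(K^{-1}\sum_{a\in\bA(\bX)}\tau(x_a)^p\big)^{1/p}$.

\emph{Probes.} An $(n,n')$-probe makes $n$ uniform pulls. In each of the next $n'$ rounds it pulls the active arm with the largest $\|x\|_{V^{-1}}$, where $V=I+\sum x_tx_t^\top$ sums over the earlier pulls of this probe. These choices ignore the probe's feedback. With the final $V$, the output is
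\[
Z=V^{-1}\sum_tx_t\tilde z_t,\qquad \tilde z_t=\ip{x_t}{\hat\theta}+\frac{z_t-f(\ip{x_t}{\hat\theta})}{f'(\ip{x_t}{\hat\theta})}.
\]
A point $\theta\in\bM$ is \emph{compatible} with the probe if $|\ip{x_t}{\theta-\hat\theta}|\le T^{-1/4}$ for all its pulls. The pilot is always compatible.

\emph{Certificates.} Epoch $\ell$ runs $J$ probes, with outputs $\mathbf Z=(Z_1,\dots,Z_J)$ and matrices $V_1,\dots,V_J$. Put $\Gamma=\chi\sum_iV_i^{-1}$, with $\chi\lesssim1$ from Lemma~\ref{lem:probe}. Given the pulled contexts, let $P_\theta$ be the law of $\mathbf Z$ when the signs $z_t$ are independent with means $f(\ip{x_t}\theta)$. For a prior $\pi$ on the compatible points, let $\bar\theta_\pi$ be its mean, and let $\sigma_\pi(x)^2$ be the variance of $\ip x\theta$ under $\pi$. Let $w_\pi$ be the function $w$ of Theorem~\ref{thm:cert} for $\theta\sim\pi$, $\mathbf Z\sim P_\theta$ and $\bar\theta=\bar\theta_\pi$. The \emph{certificate} of $\pi$ is the interval
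\[
\ip{x}{\bar\theta_\pi}\pm\beta\big(w_\pi(x)+\omega(x)\big).
\]
It \emph{misses} $\theta$ on $\bX$ if it excludes $\ip{x_a}\theta$ for some $a\in[K]$. At each $x$, the refined band $c^{\pi,\mathbf Z}\pm\tau^{\pi,\mathbf Z}$ is the shorter of the certificate and $c_{\ell-1}\pm\tau_{\ell-1}$.

Theorem~\ref{thm:cert} is a guarantee on average over $\pi$. To obtain one for $\theta^*$, we move the prior toward parameters for which its certificate is poor, as measured by
\begin{equation}\label{eq:S}
S(\pi,\theta,\bX)=\tfrac12\,\E_{\mathbf Z\sim P_\theta}\Big[\mathbf 1\{\text{the certificate of $\pi$ misses $\theta$ on $\bX$}\}+\eta\,\Phi(\tau^{\pi,\mathbf Z},\bA_{\ell-1},\bX)\Big]\in[0,1].
\end{equation}
Computing $S$ requires neither $Q$ nor the feedback of the probes. Algorithm~\ref{alg} assembles these components. It stops when $T$ rounds have been played.

\begin{algorithm}[t]
\caption{Generalized Probe, Certify and Eliminate (G-PCE)}\label{alg}
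\begin{algorithmic}[1]
\State Make $n_0$ uniform pulls and compute $\hat\theta$.
\For{$\ell=1,2,\dots$}
\State Run $J$ successive $(n_1,n_\ell)$-probes with the rule $\bA_{\ell-1}$. Store $\mathbf Z$ without reading it.
\State Let $\pi_1$ be uniform on the set $\bM_\ell$ of net points compatible with all $J$ probes.
\For{$t=1,\dots,n_\ell$} \Comment{calibration rounds, indexed locally}
\State Observe $\bX_t$ and pull the arm of $\bA_{\ell-1}(\bX_t)$ with the largest $\sigma_{\pi_t}$.
\State Set $\pi_{t+1}(\theta)\propto\pi_t(\theta)\,\big(1+S(\pi_t,\theta,\bX_t)\big)\exp\big(-(z_t-f(\ip{x_t}\theta))^2/4\big)$.
\EndFor
\State Draw $t$ uniformly from $[n_\ell]$, read $\mathbf Z$, and set $(c_\ell,\tau_\ell)=(c^{\pi_t,\mathbf Z},\tau^{\pi_t,\mathbf Z})$.
\State Define $\bA_\ell$ by \eqref{eq:elim}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Define
\begin{equation}\label{eq:BT}
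B_T(m)=\min\Big\{\frac T{\sqrt D},\ \ \frac{m^{1/3}T^{2/3}}{D^{1/6}},\ \ \sqrt{mT}+D^{1/10}T^{3/5},\ \ \sqrt{KmT},\ \ \sqrt{DT}\Big\}.
\end{equation}

\begin{theorem}[Structure-independent regret]\label{thm:upper}
Let Assumptions~\ref{as1}--\ref{as3} hold, let $\bS$ have structural dimension at most $m$, and let $\epsilon>0$. For $T>mD$, Algorithm~\ref{alg} with the least even $p>5/\epsilon$ satisfies
\[
\E(R_T)\le C_\epsilon H^\epsilon\big(\sqrt{mT}+D^{1/10}T^{3/5}\big).
\]
Whenever another term attains the minimum in \eqref{eq:BT}, a simpler policy has $\E(R_T)=\tilde O(B_T(m))$. Consequently, for all $K$ and $T$ there is a policy with $\E(R_T)\le C_\epsilon H^\epsilon B_T(m)$.
\end{theorem}

The exponent $3/5$ comes from the following balance. Making $n$ uniform pulls costs $n/\sqrt D$. Together with $T$ pulls of active arms, they leave $\omega$ of order $(D/(nT))^{1/4}$, which is paid in every round. The two costs agree at $n=(DT)^{3/5}$. The next theorem shows that this balance cannot be improved in general.

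\begin{theorem}[Lower bound]\label{thm:lower}
Let $\nu>1$, let $\mu(v)=v$, and let the noise be standard Gaussian. Let $\bS$ be $(h,s)$-rich with $s\ge2$, and suppose that
\[
h=1,\qquad\text{or}\qquad T\le D^4/h^5,\qquad\text{or}\qquad K\le D/(h^2s).
\]
Then there is a law $Q$ satisfying Assumptions~\ref{as1} and~\ref{as2} such that every policy, even one that knows $Q$, has
$\sup_{\theta^*\in\bS}\E(R_T)\gtrsim B_T(hs)$.
\end{theorem}

When the two theorems give the same expression, we call it the \emph{minimax rate}. In the examples all sides equal $d$, so $D=d^N$.

\begin{lemma}\label{lem:dim}
The following classes, intersected with the unit ball, have the stated properties.
\begin{enumerate}
\item Multi-linear rank at most $r\le d$: $m\le C(dr+r^N)$, and the class is $(d,r)$-rich if $N\ge3$.
\item Order three, with the ranks of the $(1,2)$-slices summing to at most $r\le d$: $m\le Cdr$, and the class is $(d,r)$-rich.
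\item At most $s$ nonzero entries: $m\le s$, and the class is $(1,s)$-rich.
\item At most $s$ nonzero mode-1 fibers: $m\le sd$.
\end{enumerate}
\end{lemma}

\subsubsection{Tensor-Wise Low-Rankness}
This structure describes interactions driven by a few latent factors in each mode.

\begin{corollary}\label{cor:tucker}
For multi-linear rank at most $r$, Theorem~\ref{thm:upper} holds with $m\le C(dr+r^N)$. If $N\ge3$ and $2\le r\le d^{1/(N-1)}$, the minimax rate is $B_T(dr)$ whenever $T\le d^{4N-5}$ or $K\le d^{N-2}/r$.
\end{corollary}

For these ranks, the second term of \eqref{eq:BT} alone improves the bound $\tilde O(d^{N/3}r^{1/3}T^{2/3})$ of \cite{LYWT} by a factor $d^{N/2-1/3}$. For example, let $N=3$, $2\le r\le\sqrt d$ and $K\ge d/r$. The bound of \cite{LYWT} is then $dr^{1/3}T^{2/3}$, and the minimax rate is
\[
\begin{cases}
d^{-3/2}\,T,& T\le d^4r,\\
d^{-1/6}r^{1/3}\,T^{2/3},& d^4r\le T\le d^7/r^5,\\
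d^{3/10}\,T^{3/5},& d^7/r^5\le T\le d^7.
\end{cases}
\]
In the last regime the rate does not depend on the rank.

\subsubsection{Slice-Wise Sparsity and Low-Rankness}
Here only a few slices affect the reward, and each of them has low rank.

\begin{corollary}\label{cor:slice}
Let $N=3$, and let the slice ranks sum to at most $r$, where $2\le r\le d$. Then Theorem~\ref{thm:upper} holds with $m\le Cdr$. The minimax rate is $B_T(dr)$ whenever $T\le d^7$ or $K\le d/r$.
\end{corollary}

The second term of \eqref{eq:BT} improves the bound $\tilde O(dr^{1/3}T^{2/3})$ of \cite{LYWT} by a factor $d^{7/6}$. For $r>\sqrt d$ the $T^{2/3}$ regime disappears, and the minimax rate is $\sqrt{drT}$ throughout $d^4r\le T\le d^2r^5$.

\subsubsection{Extension to Other Low-Dimensional Structures}
Sparsity may also occur in entries or fibers.

\begin{corollary}\label{cor:sparse}
For $s\ge2$ nonzero entries, the minimax rate is $B_T(s)$ for all $K$ and $T$. For $s$ nonzero fibers, Theorem~\ref{thm:upper} holds with $m=sd$.
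\end{corollary}

In both cases the second term of \eqref{eq:BT} improves the rate of \cite{LYWT} by a factor $D^{1/6}$. For $s\le\sqrt D$ nonzero entries and $K\ge D/s$, the minimax exponent of $T$ takes the values $1$, $2/3$, $3/5$ and $1/2$ in turn. The transitions occur at $T=sD$, $D^4/s^5$ and $D^4$. At $T=D^4/s^2$, the third term of \eqref{eq:BT} is smaller than the best of the other four by a factor of order $s^{1/5}$.

\section{Conclusion}

We have given a structure-independent regret bound for generalized tensor bandits and shown that it is the minimax rate for several standard structures. Its $T^{3/5}$ regime arises because locating prediction errors takes less exploration than correcting them.

Some questions remain open. We do not know whether the factor $H^\epsilon$ can be made polylogarithmic, or whether the rate can be reached in polynomial time. Our bounds also need not match for fibers, for multi-linear ranks above $d^{1/(N-1)}$, or for low-rank classes when both $K$ and $T$ exceed the thresholds of Theorem~\ref{thm:lower}.

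\appendices

\section{Related Works}

The closest work is \cite{LYWT}, whose model we keep. Earlier tensor bandit algorithms \cite{SSS,Yi} estimate subspaces and then apply optimism, and each treats one notion of rank. Greedy methods reach $\sqrt T$ rates for general structures under Gaussian smoothing \cite{SWB}, and for sparsity under a diversity condition \cite{RZ}. Liu, Kang and Lee \cite{LKL} obtain $\tilde O(\sqrt{drT})$ for low-rank matrices and slices, even with an unknown link. They assume a known regular context density, and their bound is polynomial in $K$. Theorem~\ref{thm:lower} shows that Assumption~\ref{as1} alone does not permit the rate $\sqrt{mT}$ uniformly in $K$. The rates $\sqrt{KmT}$ and $\sqrt{DT}$ are essentially those of \cite{ACFS,FR} and \cite{LLZ}.

Hao, Lattimore and Wang \cite{HLW} proved a $T^{2/3}$ lower bound for sparse linear bandits with a fixed, exponentially large action set. We borrow their device of a coordinate that makes informative arms costly. Independent sub-Gaussian arms require a different construction. Ours rests on the second moment method for signal detection \cite{ITV}, which we adapt to designs selected by the agent.

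Several ideas in the upper bound have precedents. The link between adaptive confidence sets and testing is classical; see \cite{NvdG}. The works \cite{KVB,LKPMB} estimate the optimal value of a contextual bandit from about $\sqrt D$ samples, and the latter uses products of independent estimates to estimate moments. Those results concern global quantities, whereas Theorem~\ref{thm:cert} bounds the error at individual contexts. Its proof uses a sequential variant of Appell polynomials \cite{AT}. The probes follow the greedy design of \cite{ZDLB}, and the tilted update of the prior is modeled on \cite{Zhang}.

\section{Auxiliary Lemmas}

\begin{lemma}[Known results]\label{lem:known}
\begin{enumerate}
\item \cite{Tropp} If $x_1,\dots,x_n$ are independent, $\|x_t\|\le1$ and $\E\sum_tx_tx_t^\top\succeq\lambda I$, then $\PP(\lambda_{\min}(\sum_tx_tx_t^\top)\le\lambda/2)\le De^{-\lambda/8}$.
\item \cite{APS} If $\|x_t\|\le1$ and $V_t=I+\sum_{u<t}x_ux_u^\top$, then $\sum_{t\le n}\|x_t\|_{V_t^{-1}}^2\le2D\log(1+n)$.
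\item \cite{ACFS} With $K$ arms, $M$ experts and rewards in $[0,1]$, Exp4 has expected regret $O(\sqrt{KT\log(2M)})$ against each expert.
\item \cite[Theorems 9.21 and 9.22]{OD} A polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$, and $\|F\|_2\le e^k\|F\|_1$.
\end{enumerate}
\end{lemma}

By Assumption~\ref{as1} and a union bound, every fixed $u$ satisfies
\begin{equation}\label{eq:max}
\E\max_a|\ip{x_{t,a}}u|\lesssim\frac{\|u\|}{\sqrt D},\qquad
\PP\Big(\max_{t,a}|\ip{x_{t,a}}u|>\sqrt{6\nu\Lambda/D}\,\|u\|\Big)\le\frac1T .
\end{equation}
In particular, any pull has expected regret $\lesssim D^{-1/2}$.

\begin{lemma}[Reduction]\label{lem:red}
Consider a policy that uses the rewards only through the signs $z_t$. At the cost of a constant factor and an additive constant in the regret, we may assume that $\theta^*\in\bM$, that $z_t$ has conditional mean exactly $f(\ip{x_t}{\theta^*})$, and that regret is measured in scores.
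\end{lemma}
\begin{IEEEproof}
Take $\theta^\circ\in\bM$ within $T^{-2}$ of $\theta^*$. For a large enough constant in $Y$, clipping changes the conditional mean by at most $T^{-2}$. Since $f'\le1$, the mean of $z_t$ is within $2T^{-2}$ of $f(\ip{x_t}{\theta^\circ})$. The true run and the ideal run with parameter $\theta^\circ$ can thus be coupled to agree with probability at least $1-1/T$. Regret in scores is at most $2T$, and it changes by at most $2/T$ when $\theta^*$ is replaced by $\theta^\circ$. Finally, $\mu$ is increasing and Lipschitz.
\end{IEEEproof}

We work in this ideal model in the rest of this appendix and in Appendix~\ref{app:upper}. Put $\kappa=\min_{[-1,1]}f'\gtrsim1$ and
\[
\mathcal L_t(\theta)=(z_t-f(\ip{x_t}\theta))^2-(z_t-f(\ip{x_t}{\theta^*}))^2 .
\]
Let $v=f(\ip{x_t}\theta)-f(\ip{x_t}{\theta^*})\in[-2,2]$. Then $\mathcal L_t(\theta)=v^2-2v\,(z_t-f(\ip{x_t}{\theta^*}))$. Taking the expectation over $z_t$ alone, Hoeffding's lemma gives
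\begin{equation}\label{eq:exp}
\E_{z_t}e^{-\mathcal L_t(\theta)/4}\le e^{-v^2/8}\le1-\frac{v^2}{12}\le1-\frac{\kappa^2}{12}\ip{x_t}{\theta-\theta^*}^2 .
\end{equation}

\begin{lemma}[Pilot]\label{lem:pilot}
Let $\hat\theta$ be the least squares estimate over $\bM$ from $n$ uniform pulls. With probability at least $1-2/T$, every context $x$ of every later round satisfies $|\ip x{\hat\theta-\theta^*}|\lesssim\sqrt{m/n}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:exp}, Assumption~\ref{as1} and Markov's inequality,
\[
\PP\Big(\sum_{t\le n}\mathcal L_t(\theta)\le0\Big)\le\exp\Big(-\frac{n\kappa^2\|\theta-\theta^*\|^2}{12\nu D}\Big).
\]
A union bound over $\bM$ gives $\|\hat\theta-\theta^*\|^2\lesssim mD/n$ with probability at least $1-1/T$. Apply \eqref{eq:max} to the later rounds.
\end{IEEEproof}

\begin{lemma}[Probes]\label{lem:probe}
There is a known $\chi\lesssim1$ such that every $(n,n')$-probe with $n+n'\le T$ has the following properties.
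\begin{enumerate}
\item Condition on its contexts, and let its feedback be generated by a compatible $\theta$. For every $u$, the variable $\ip u{Z-\theta}^2$ has mean at most $\chi\|u\|^2_{V^{-1}}$, and it exceeds this value with probability at most $1/H$.
\item If $\bA$ is its rule and $\bX$ is a fresh arm set, then $\E\max_{a\in\bA(\bX)}\|x_a\|_{V^{-1}}^2\lesssim D/n'$.
\item If $n\ge1$, then $\E\|V^{-1}\|\lesssim D/n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) By Taylor's theorem, $\tilde z_t=\ip{x_t}\theta+b_t+e_t$. Here $b_t$ is deterministic with $|b_t|\le CT^{-1/2}$, and the $e_t$ are independent and centered with $|e_t|\le2/\kappa$. Hence
\[
\ip u{Z-\theta}=-u^\top V^{-1}\theta+\sum_t(u^\top V^{-1}x_t)(b_t+e_t),\qquad \sum_t(u^\top V^{-1}x_t)^2\le\|u\|_{V^{-1}}^2 .
\]
By Cauchy--Schwarz, the deterministic part has absolute value at most $C\|u\|_{V^{-1}}$. The random part is sub-Gaussian with parameter $2\|u\|_{V^{-1}}/\kappa$.

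2) The matrix $V$ only grows, and arm sets are identically distributed. So the left side is at most $\E\|x_t\|^2_{V_t^{-1}}$ for each of the last $n'$ pulls, where $V_t$ is the matrix before that pull. Sum over these pulls and use Lemma~\ref{lem:known}(2).

3) If $n\le8\nu D\Lambda$, use $V\succeq I$. Otherwise Lemma~\ref{lem:known}(1) gives $\E\|V^{-1}\|\le2\nu D/n+D/H$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cert}}

Write $\xi=\xi(x)=\ip x{\theta-\bar\theta}$ and $\tilde x=\Gamma^{1/2}x$. In Steps 1--3, $\E$ and $\|\cdot\|_q$ refer to $(\theta,Z_1,\dots,Z_J)$ with $x$ fixed, and averages over $x$ are written as integrals. Let $\cG_j$ be generated by the first $j(j+1)/2$ estimates, so that $\cG_j$ adds $j$ estimates to $\cG_{j-1}$. Let $\cG\supseteq\cG_{p-1}$ be generated by the first $p^2$ estimates.

\emph{Step 1: polynomials with small projections.} Set $\alpha_0=W_0=1$. For $1\le j<p$, set
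\[
\alpha_j=-\E\Big[\sum_{i<j}\binom ji\alpha_i\xi^{j-i}\ \Big|\ \cG_j\Big],\qquad W_j=\sum_{i\le j}\binom ji\alpha_i\xi^{j-i}.
\]
These are random functions of $x$. The coefficient $\alpha_j$ is $\cG_j$-measurable, and $\E[W_j\mid\cG_j]=0$. Let $b_0=1$ and $b_j=\sum_{i<j}\binom jib_i$. We claim that every bounded deterministic function $\psi$ satisfies
\begin{equation}\label{eq:appell}
\Big\|\int\psi W_j\,dQ\Big\|_2\le b_j\Big\|\int\psi(x)\,\tilde x^{\otimes j}\,dQ\Big\| .
\end{equation}

The case $j=0$ is trivial. For $j\ge1$, let $\theta+e_1,\dots,\theta+e_j$ be the $j$ estimates added in $\cG_j$. Then $\xi+\ip x{e_l}$ is $\cG_j$-measurable, and so is
\[
\widehat W_j:=\sum_{A\subseteq[j]}\alpha_{j-|A|}\prod_{l\in A}\big(\xi+\ip x{e_l}\big)=\sum_{A\subseteq[j]}W_{j-|A|}\prod_{l\in A}\ip x{e_l}.
\]
The second form follows by expanding the products and collecting the coefficient of each $\prod_{l\in A}\ip x{e_l}$. Since $\E[W_j\mid\cG_j]=0$, the variables $\int\psi W_j\,dQ$ and $\int\psi\widehat W_j\,dQ$ are orthogonal. Therefore
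\[
\Big\|\int\psi W_j\,dQ\Big\|_2\le\Big\|\int\psi(\widehat W_j-W_j)\,dQ\Big\|_2\le\sum_{A\ne\emptyset}\Big\|\Big\langle\int\psi W_{j-|A|}\,x^{\otimes|A|}\,dQ,\ \bigotimes_{l\in A}e_l\Big\rangle\Big\|_2 .
\]
Fix $A$ with $|A|=i\ge1$, and condition on $\theta$ and $\cG_{j-1}$. This fixes $W_{j-i}$. The $e_l$ are then independent with second moment matrices at most $\Gamma$, so their tensor product has second moment matrix at most $\Gamma^{\otimes i}$. The square of the term indexed by $A$ is thus at most
\[
\E\Big\|\int\psi W_{j-i}\,\tilde x^{\otimes i}\,dQ\Big\|^2\le b_{j-i}^2\Big\|\int\psi\,\tilde x^{\otimes j}\,dQ\Big\|^2 .
\]
Here we applied the induction hypothesis to $\psi$ times each entry of $\tilde x^{\otimes i}$, and summed over the entries. Summing over $A$ proves \eqref{eq:appell}.

\emph{Step 2: a small remainder.} Put $G(x)=\E[W_{p-1}\xi]$. For $k\in[D]$, let $\psi_k(x)=x_k\operatorname{sign}(G(x))\,\omega(x)^{1-p}$, where $x_k$ is the $k$-th entry of $x$. Let $x'$ be an independent copy of $x$. Using $|x_k|\le1$, then the AM--GM inequality and symmetry, we get
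\[
\Big\|\int\psi_k\,\tilde x^{\otimes(p-1)}dQ\Big\|^2\le\iint\frac{|x^\top\Gamma x'|^{p-1}}{\omega(x)^{p-1}\omega(x')^{p-1}}\,dQ\,dQ\le\iint\frac{|\ip{\Gamma x}{x'}|^{p-1}}{\omega(x)^{2(p-1)}}\,dQ\,dQ\le C .
\]
The last step holds because, for fixed $x$, the variable $\ip{\Gamma x}{x'}$ is sub-Gaussian at the scale $\|\Gamma x\|/\sqrt D\le\omega(x)^2$. Since $|\theta_k-\bar\theta_k|\le2$, inequality \eqref{eq:appell} gives
\[
\int|G|\,\omega^{1-p}\,dQ=\sum_{k\in[D]}\E\Big[(\theta_k-\bar\theta_k)\int\psi_kW_{p-1}\,dQ\Big]\le CD .
\]
As $\omega\ge1/T$, it follows that
\begin{equation}\label{eq:rem}
\int|G|\,\omega^{-p}\,dQ\le CDT .
\end{equation}

\emph{Step 3: a moment comparison.} We show that, for every $x$ and a constant $C_0\ge1$ depending only on $p$,
\begin{equation}\label{eq:mom}
\E|\xi|^p\le C_0\,\E\big(\E[|\xi|\mid\cG]\big)^p+2|G(x)| .
\end{equation}
Let $U=\|\xi\|_p$ and $U'=\|\E[|\xi|\mid\cG]\|_p\le U$. We may assume $U>0$. The inequalities of H\"older and Jensen give $\|\alpha_i\|_{p/i}\le b_iU^i$ by induction on $i$. For $1\le i<p$ let $\lambda=i/(p-1)$, so that $p-i=\lambda+(1-\lambda)p$. By the conditional H\"older inequality,
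\[
\E[|\xi|^{p-i}\mid\cG]\le\E[|\xi|\mid\cG]^{\lambda}\;\E[|\xi|^p\mid\cG]^{1-\lambda}.
\]
By H\"older's inequality again, the $L_{p/(p-i)}$ norm of the right side is at most $(U')^\lambda U^{p-i-\lambda}$. Since $\alpha_i$ is $\cG$-measurable, we obtain $|\E[\alpha_i\xi^{p-i}]|\le b_iU^p(U'/U)^{1/(p-1)}$. Because $p$ is even,
\[
U^p=G(x)-\sum_{i=1}^{p-1}\binom{p-1}i\E[\alpha_i\xi^{p-i}]\le|G(x)|+CU^p(U'/U)^{1/(p-1)} .
\]
If $C(U'/U)^{1/(p-1)}\le1/2$, then $U^p\le2|G(x)|$. Otherwise $U\le(2C)^{p-1}U'$. This proves \eqref{eq:mom}.

\emph{Step 4: self-normalization.} From now on $\E$ also averages over $x$. Let $\cF_j$ be generated by the first $jp^2$ estimates, and put
\[
w_j=\E[|\xi|\mid\cF_j,x],\qquad v_j=\Big(\omega+\max_{i\le j}w_i\Big)^{-p},\qquad A_j=\E[v_j|\xi|^p].
\]
Conditionally on $\cF_j$, the parameter $\theta$ and the next $p^2$ estimates satisfy the hypotheses used in Steps 1--3. Apply \eqref{eq:mom} conditionally, multiply by $v_j\le\omega^{-p}$, integrate over $x$, and use \eqref{eq:rem}. This gives
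\[
A_j\le C_0\,\E[v_jw_{j+1}^p]+CDT .
\]
We have $v_{j+1}w_{j+1}^p\le1$. The difference $v_j-v_{j+1}$ is nonnegative and determined by $(\cF_{j+1},x)$, so Jensen's inequality gives $\E[(v_j-v_{j+1})w_{j+1}^p]\le A_j-A_{j+1}$. Hence $A_j\le C_0(1+A_j-A_{j+1})+CDT$, that is,
\[
A_{j+1}\le(1-1/C_0)A_j+1+CDT/C_0 .
\]
Since $A_0\le(2T)^p$, the index $j=\lceil C_0p\log(2T)\rceil$ satisfies $A_j\le1+C_0+CDT$. For $C_p$ large enough we have $jp^2\le J$, and then $w\ge\max_{i\le j}w_i$. This proves \eqref{eq:cert}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $T\le mD$, then $B_T(m)=T/\sqrt D$, and every policy achieves this by \eqref{eq:max}. So let $T>mD$. Then $B_T(m)\ge\sqrt{mT}\ge1$, and we may use Lemma~\ref{lem:red}.

\subsection{Regret of Algorithm~\ref{alg}}

The schedule is deterministic. Let $\bX$ be a fresh arm set. For $\ell=0$ and for each completed epoch $\ell$, let $\varphi_\ell=\E\,\Phi(\tau_\ell,\bA_\ell,\bX)$. Let $\delta_\ell$ be the probability that the certificate selected in epoch $\ell$ misses $\theta^*$ on $\bX$.

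Fix a completed epoch $\ell$, so that $n_\ell\le T$. Let $\cH$ consist of everything before this epoch, together with the arm sets and pulls of its probes. By Lemma~\ref{lem:pilot}, the $\cH$-measurable event $\{\theta^*\in\bM_\ell\}$ has probability at least $1-2/T$.

\emph{Step 1: the certificate under its own prior.} Condition on $\cH$. Fix a prior $\pi$ on $\bM_\ell$, and draw $\theta\sim\pi$ and $\mathbf Z\sim P_\theta$. Theorem~\ref{thm:cert} applies by Lemma~\ref{lem:probe}(1). By Markov's inequality and a union bound, the certificate misses $\theta$ on a fresh arm set with probability at most $KC_pDT/\beta^p\le1/T$.

For fixed $x$, $w_\pi(x)$ is the maximum of a nonnegative martingale with mean at most $\sigma_\pi(x)$. By Doob's inequality it exceeds $8^p\sigma_\pi(x)$ with probability at most $8^{-p}$. Since $\tau^{\pi,\mathbf Z}\le\tau_{\ell-1}$ always,
\[
\E\big[\tau^{\pi,\mathbf Z}(x)^p\big]\le\big(\tau_{\ell-1}(x)/8\big)^p+\beta^p\big(8^p\sigma_\pi(x)+\omega(x)\big)^p .
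\]
By Jensen's inequality, every fixed $\bX$ therefore satisfies
\begin{equation}\label{eq:contract}
\E\,\Phi(\tau^{\pi,\mathbf Z},\bA_{\ell-1},\bX)\le\tfrac18\Phi(\tau_{\ell-1},\bA_{\ell-1},\bX)+8^p\beta\max_{a\in\bA_{\ell-1}(\bX)}\sigma_\pi(x_a)+\beta\max_{a\in\bA_{\ell-1}(\bX)}\omega(x_a).
\end{equation}

\emph{Step 2: the size of $\omega$.} We have $\|\Gamma x\|^2\le\|\Gamma\|\,\|x\|_\Gamma^2$. Averaging over both $\cH$ and $\bX$, H\"older's inequality and Lemma~\ref{lem:probe} give
\begin{equation}\label{eq:omega}
\bar\omega:=\E\max_{a\in\bA_{\ell-1}(\bX)}\omega(x_a)\lesssim\Big(\frac{D}{n_1n_\ell}\Big)^{1/4}+\frac1T\le\frac{2B}{n_\ell}.
\end{equation}
The last step uses $n_1B^4\ge\sqrt D\,B^5\ge DT^3\ge Dn_\ell^3$.

\emph{Step 3: from the prior to $\theta^*$.} Condition on $\cH$, and suppose that $\theta^*\in\bM_\ell$. For the calibration rounds write $S_t(\theta)=S(\pi_t,\theta,\bX_t)$ and $\sigma_t=\sigma_{\pi_t}(x_t)$. Define
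\[
\Omega_t=\sum_{\theta\in\bM_\ell}\ \prod_{u<t}(1+S_u(\theta))\,e^{-\mathcal L_u(\theta)/4}.
\]
The prior $\pi_t$ is proportional to the summands. We have $\Omega_1\le|\bM|$, and the summand of $\theta^*$ gives $\log\Omega_{n_\ell+1}\ge\frac12\sum_tS_t(\theta^*)$. By Jensen's inequality and \eqref{eq:exp},
\[
\E_{z_t}\log\frac{\Omega_{t+1}}{\Omega_t}\le\E_{\theta\sim\pi_t}\Big[S_t(\theta)-\frac{\kappa^2}{12}\ip{x_t}{\theta-\theta^*}^2\Big]\le\E_{\theta\sim\pi_t}S_t(\theta)-\frac{\kappa^2}{12}\sigma_t^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:ew}
\frac2{n_\ell}\sum_t\E[S_t(\theta^*)\mid\cH]\le\frac{4\log|\bM|}{n_\ell}+\frac1{n_\ell}\sum_t\E\Big[4\,\E_{\theta\sim\pi_t}S_t(\theta)-\frac{\kappa^2}3\sigma_t^2\ \Big|\ \cH\Big].
\end{equation}

Given $\cH$, the stored $\mathbf Z$ has law $P_{\theta^*}$ and is independent of the calibration rounds. Moreover, $\bX_t$ is independent of $\pi_t$. By \eqref{eq:S}, the left side of \eqref{eq:ew} is therefore the conditional miss probability of the selected certificate plus $\eta\,\E[\Phi(\tau_\ell,\bA_{\ell-1},\bX)\mid\cH]$. Replacing $\bA_{\ell-1}$ by $\bA_\ell$ can only decrease this quantity.

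We bound the right side by Step 1, noting that the maximum of $\sigma_{\pi_t}$ over the active arms is $\sigma_t$. We then average over $\cH$, adding $4/T$ for the event $\theta^*\notin\bM_\ell$. The result is
\[
\delta_\ell+\eta\varphi_\ell\le\frac\eta4\varphi_{\ell-1}+\frac{4\log|\bM|}{n_\ell}+\frac6T+2\eta\beta\bar\omega+\sup_{\sigma\ge0}\Big(2\cdot8^p\eta\beta\sigma-\frac{\kappa^2\sigma^2}3\Big).
\]
The supremum is $\lesssim\beta^2\eta^2$. Also $m=\eta B$, and $\eta\le B/T\le B/n_\ell$. Together with \eqref{eq:omega}, this gives
\[
\delta_\ell+\eta\varphi_\ell\le\frac\eta4\varphi_{\ell-1}+\tilde O\Big(\frac{\beta^2\eta B}{n_\ell}\Big).
\]
Now $\varphi_0\lesssim D^{-1/2}\lesssim B/n_1$, and the lengths $n_\ell$ double. Unrolling the recursion yields
\begin{equation}\label{eq:final}
\varphi_\ell\lesssim\frac{\beta^2B}{n_{\ell+1}},\qquad \delta_\ell\lesssim\frac{\beta^2m}{n_\ell}\le\frac{\beta^2m}{B}\le\frac{\beta^2B}{T}.
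\end{equation}

\emph{Step 4: summing the regret.} There are $O(\log T)$ epochs. The uniform pulls cost $\lesssim(n_0+n_1)/\sqrt D\lesssim B$, because $n_0\lesssim m\sqrt T\le\sqrt{mDT}$.

Every other pull in epoch $\ell+1$ belongs to $\bA_\ell(\bX_t)$, and there are at most $(J+1)n_{\ell+1}$ of them. Suppose that the initial band covers the scores of $\bX_t$, and that none of the first $\ell$ selected certificates misses $\theta^*$ on $\bX_t$. Then all the bands so far cover these scores, so the best arm $a^*$ is still active. By \eqref{eq:elim}, any active arm $a$ has gap at most
\[
2\tau_\ell(x_{t,a})+2\tau_\ell(x_{t,a^*})\le4K^{1/p}\,\Phi(\tau_\ell,\bA_\ell,\bX_t).
\]
The supposition fails with probability at most $1/T+\sum_{\ell'\le\ell}\delta_{\ell'}$, and the gap is always at most $2$. By \eqref{eq:final}, the total regret is $\lesssim K^{1/p}\beta^2B\lesssim H^{5/p}B$. Since $5/p<\epsilon$, this is at most $C_\epsilon H^\epsilon B$.

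\subsection{The other terms}

\emph{Second term.} Make $n=\lceil(mD)^{1/3}T^{2/3}\rceil$ uniform pulls, and then act greedily with respect to the least squares estimate. By \eqref{eq:max} and Lemma~\ref{lem:pilot}, the regret is $\lesssim n/\sqrt D+T\sqrt{m/n}\lesssim m^{1/3}D^{-1/6}T^{2/3}$.

\emph{Fourth term.} Run Exp4 on the rewards $(1+z_t)/2$, with the greedy rules of the points of $\bM$ as experts. By Lemma~\ref{lem:known}(3) and $f'\ge\kappa$, the regret is $\lesssim\sqrt{KmT}$.

\emph{Fifth term.} The pilot costs $\lesssim\sqrt{mT}$. After it, let epoch $\ell$ consist of one $(0,2^\ell)$-probe with the rule $\bA_{\ell-1}$. Set $c_\ell(x)=\ip xZ$ and $\tau_\ell(x)=\sqrt\chi\,\|x\|_{V^{-1}}$, and eliminate by \eqref{eq:elim}. By Lemmas~\ref{lem:pilot} and~\ref{lem:probe}, this band fails on a fresh arm set with probability at most $3/T$. Its largest radius over $\bA_{\ell-1}$ has mean $\lesssim\sqrt{D/2^\ell}$. The argument of Step 4 gives regret $\lesssim\sqrt{DT}$.

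All five terms of \eqref{eq:BT} are known in advance, so the agent can run the policy for the smallest one.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}

Put $m=hs$ and $\rho=D^{-1/2}$. Write $x=\rho\zeta$ and $\vartheta=\rho\theta^*$. The mean reward is then $\ip\zeta\vartheta$, and we need $\|\vartheta\|\le\rho$. The assumptions on $Q$ hold if
\begin{equation}\label{eq:law}
\|\zeta\|^2\le D,\qquad \E[\zeta\zeta^\top]\succeq I/\nu,\qquad \E e^{\ip u\zeta}\le e^{\nu\|u\|^2/2}\quad\text{for all }u.
\end{equation}

\subsection{A basic bound}

\begin{lemma}\label{lem:basic}
If $\zeta$ is uniform on $\{\pm1\}^D$, every policy has worst-case regret $\gtrsim\min\{\rho T,\sqrt{mT}\}$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma=\min\{\rho/\sqrt m,\,1/(32\sqrt T\log K)\}$. Fill the first columns of $s$ cells of $\vartheta$ with independent uniform values $\pm\gamma$, and set the other entries to zero. By Khintchine's inequality, the best of two arms already has expected reward at least $\gamma\sqrt m/2$.

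Flipping one sign changes the law of the history by at most $2T\gamma^2$ in relative entropy. By convexity and Pinsker's inequality, the posterior mean of each sign has expected absolute value at most $\gamma\sqrt T$. So the posterior mean $\bar\vartheta_t$ before round $t$ satisfies $\E\|\bar\vartheta_t\|^2\le m\gamma^2/(32\log K)$. The policy's expected reward in that round is at most
\[
\E\max_a\ip{\zeta_{t,a}}{\bar\vartheta_t}\le\sqrt{2\log K}\;\E\|\bar\vartheta_t\|\le\gamma\sqrt m/4 .
\]
Its average regret is therefore at least $T\gamma\sqrt m/4$.
\end{IEEEproof}

\subsection{Hidden blocks}

\begin{lemma}\label{lem:block}
Let $g\in[s-1]$, $L=\lfloor(s-1)/g\rfloor$ and $M=\min\{KL,\lfloor(D/h^2-1)/g^2\rfloor\}$. Suppose that $T\ge D$, $K\ge C\Lambda$ and $M\ge CL$, for a sufficiently large $C$. Then, for some law satisfying \eqref{eq:law}, every policy has worst-case regret
\[
\gtrsim\min\big\{\sqrt{hgMT},\ (\rho hg)^{1/3}T^{2/3},\ \rho T/\sqrt L\big\}.
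\]
\end{lemma}

\begin{IEEEproof}
For a sufficiently small $c$, let
\[
\gamma=c\Lambda^{-1/2}\min\big\{\sqrt{hgM/T},\ (\rho hg/T)^{1/3},\ \rho/\sqrt L\big\}.
\]
We show that the regret is at least a constant times $\gamma T$.

\emph{Step 1: the contexts.} Reserve one cell, and give one of its entries the index $0$. From the other cells form $M$ disjoint \emph{blocks}, each made of $g$ groups of $g$ cells. Let $q=\min\{1/2,(\nu-1)/6\}$. Each arm is drawn as follows.
\begin{itemize}
\item With probability $1-q$ it is \emph{dense}, that is, uniform on $\{\pm1\}^D$.
\item For each $i\in[M]$, with probability $q/(KL)$ it is an \emph{$i$-arm}. Then $\zeta_0$ is uniform on $\{\pm2\}$, block $i$ holds independent uniform signs, and the other entries vanish.
\item With the remaining probability, $\zeta_0$ is uniform on $\{\pm2\}$ and the other entries vanish.
\end{itemize}
An arm with $\zeta_0=2$ is called \emph{high}.

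The first two conditions of \eqref{eq:law} hold because $4+h^2g^2\le D$ and $1-q\ge1/(1+6q)\ge1/\nu$. Given the type of the arm and $\zeta_0$, the other entries are independent signs or zeros. The third condition thus follows from $(1-q)\cosh v+q\cosh2v\le e^{\nu v^2/2}$. This inequality holds term by term in the power series, since $4^j\le6(2j-1)!!$.

\emph{Step 2: the prior.} Define a random unit vector $u$ on a block as follows. In each group, choose one cell uniformly and place $v_1v_2^\top/(h\sqrt g)$ in it, with fresh uniform $v_1,v_2\in\{\pm1\}^h$. Let $u'$ be an independent copy of $u$. Then
\begin{equation}\label{eq:overlap}
\E e^{\lambda\ip u{u'}}\le e\qquad\text{for }0\le\lambda\le hg/2 .
\end{equation}
Indeed, in each group the two chosen cells coincide with probability $1/g$. In that case the group contributes $\lambda'X_1X_2$ to the exponent. Here $\lambda'=\lambda/(hg)\le1/2$, and $X_1,X_2$ are independent sums of $h$ signs divided by $\sqrt h$. We have $\E e^{\lambda'X_1X_2}\le\E e^{(\lambda'X_1)^2/2}\le(1-(\lambda')^2)^{-1/2}\le2$. So the left side of \eqref{eq:overlap} is at most $(1+1/g)^g$.

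Set $\vartheta_0=\rho/2$. Each block $i$ is \emph{planted} independently with probability $L/(8M)$. A planted block holds $\gamma u_i$, where the $u_i$ are independent copies of $u$. All other entries vanish. Call $\vartheta$ \emph{admissible} if at most $L$ blocks are planted. An admissible $\vartheta$ has norm at most $\rho$ and at most $gL+1\le s$ nonzero cells, each of rank one. It therefore corresponds to a point of $\bS$.

\emph{Step 3: a planted block is hard to detect.} Let $n_b=\lceil1000T/M\rceil$, $n_d=\lceil\gamma T/\rho\rceil$, $n=n_b+n_d$ and $\gamma_*=e^3\Lambda\gamma^2$. Since $T\ge D\ge M$ and $hg\le D$, the choice of $\gamma$ gives
\begin{equation}\label{eq:budget}
\gamma_*\le e^3c^2/D,\qquad n\gamma_*\le hg/2,\qquad n\gamma_*^2\le e^3c^2 .
\end{equation}

Fix a block $i$ and all entries of $\vartheta$ outside it. A pull \emph{touches} the block if it is a dense arm or an $i$-arm. Let $\cH_j$ be the history through the $j$-th touching pull, or through round $T$ if there are fewer than $j$. Let $\PP_0$ be the law when block $i$ is empty. Let $\ell_j(u)$ be the likelihood ratio on $\cH_j$, against $\PP_0$, of the model in which the block holds $\gamma u$. For a positive semidefinite kernel $\Psi$, define
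\[
\mathcal Q_j(\Psi)=\E_{u,u'}\big[\ell_j(u)\ell_j(u')\Psi(u,u')\big].
\]

Suppose that the next touching pull has sign vector $\zeta$ on block $i$. Averaging over its Gaussian noise multiplies $\ell_j(u)\ell_j(u')$ by $\exp(\gamma^2\ip\zeta u\ip\zeta{u'})$. So $\mathcal Q_j(\Psi)$ increases on average by $\sum_{k\ge1}\gamma^{2k}F_k(\zeta)/k!$, where
\[
F_k(\zeta)=\E_{u,u'}\big[\ell_j(u)\ell_j(u')\Psi(u,u')\ip\zeta u^k\ip\zeta{u'}^k\big].
\]
The polynomial $F_k$ has degree at most $2k$ and is determined by $\cH_j$. It is nonnegative because $\Psi$ is positive semidefinite.

Attach to every future arm a uniform sign vector on block $i$, whether or not its type uses it. The selected $\zeta$ is one of these at most $KT$ vectors, and each of them is uniform given $\cH_j$. By Lemma~\ref{lem:known}(4), the expected maximum of $F_k$ over them is at most
\[
(KT)^{1/\Lambda}\|F_k\|_\Lambda\le e\,\Lambda^ke^{2k}\|F_k\|_1\le(e^3\Lambda)^k\,\E_\zeta F_k(\zeta),
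\]
where the norms and $\E_\zeta$ refer to uniform signs. If no further touching pull occurs, $\mathcal Q_j$ does not change. Hence
\[
\E_0[\mathcal Q_{j+1}(\Psi)\mid\cH_j]\le\mathcal Q_j(\Psi\Psi_1),\qquad \Psi_1(u,u'):=\E_\zeta\exp\big(\gamma_*\ip\zeta u\ip\zeta{u'}\big).
\]
The kernel $\Psi_1$ is positive semidefinite, and so are its pointwise powers. We may therefore iterate, which gives $\E_0(\E_u\ell_n(u))^2\le\E_{u,u'}\Psi_1(u,u')^n$.

The product $\ip\zeta u\ip\zeta{u'}$ has mean $\ip u{u'}$ and bounded sub-exponential norm. Thus $0<\Psi_1\le\exp(\gamma_*\ip u{u'}+C\gamma_*^2)$. By \eqref{eq:overlap} and \eqref{eq:budget}, $\E_0(\E_u\ell_n(u))^2\le e^2$. Apply Cauchy--Schwarz, and then average over the other blocks using Jensen's inequality. Every event $A$ determined by $\cH_n$ satisfies
\begin{equation}\label{eq:change}
\PP(A\mid i\text{ planted})\le e\sqrt{\PP(A\mid i\text{ empty})}\le e\sqrt{2\PP(A)} .
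\end{equation}

Let $A_i$ be the event that $n_b$ pulls of $i$-arms have been made at a time when fewer than $n_d$ dense arms have been pulled. This event is determined by $\cH_n$. At most $T/n_b\le M/1000$ of the events $A_i$ can occur together. By \eqref{eq:change} and concavity,
\begin{equation}\label{eq:Ai}
\frac1M\sum_{i\in[M]}\PP(A_i\mid i\text{ planted})\le e\sqrt{2/1000}\le\frac18 .
\end{equation}

\emph{Step 4: the regret.} Let $\mathcal E$ be the event that $\vartheta$ is admissible, every arm set contains a high arm, and every arm satisfies $|\ip\zeta\vartheta-\zeta_0\vartheta_0|\le\rho/8$. Given an admissible $\vartheta$, this event fails with probability at most
\[
Te^{-qK/2}+2KT\exp\big(-\rho^2/(128L\gamma^2)\big)\le1/8 .
\]
On $\mathcal E$, dense arms have mean reward at most $5\rho/8$, and high arms have at least $7\rho/8$. So each dense pull costs at least $\rho/4$.

For a planted block $i$, call a round \emph{$i$-favorable} if two conditions hold. First, exactly one of its arms is a $j$-arm for some planted $j$. Second, this arm is a high $i$-arm with $\ip\zeta{u_i}\ge1/2$. On $\mathcal E$, this arm has mean reward at least $\rho+\gamma/2$, and all the others have at most $\rho$.

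By symmetry and the Paley--Zygmund inequality, $\ip\zeta{u_i}\ge1/2$ has probability at least $3/32$. Given an admissible $\vartheta$, the rounds are thus $i$-favorable independently, each with probability at least
\[
K\cdot\frac q{KL}\cdot\frac12\cdot\frac3{32}\cdot\Big(1-\frac qK\Big)^{K-1}\ge\frac q{50L}.
\]
Since $T\ge M\ge CL$, Chebyshev's inequality shows that there are at least $qT/(100L)$ such rounds with probability at least $7/8$. For the same reason, $n_b\le qT/(200L)$.

Let $E_i$ be the event that $i$ is planted, $\mathcal E$ holds, at least $qT/(100L)$ rounds are $i$-favorable, and $A_i$ fails. Given that $i$ is planted, $\vartheta$ is inadmissible with probability at most $1/8$, by Markov's inequality. Combining this with the two bounds above and \eqref{eq:Ai},
\[
\sum_{i\in[M]}\PP(E_i)\ge M\cdot\frac L{8M}\Big(1-\frac48\Big)=\frac L{16}.
\]

At most $L$ of the events $E_i$ occur together. Suppose that at least one occurs. If $n_d$ or more dense arms are pulled, then $R_T\ge\rho n_d/4\ge\gamma T/4$. Otherwise, for each $i$ such that $E_i$ occurs, fewer than $n_b$ pulls are $i$-arms. The $i$-favorable rounds then contribute regret at least $q\gamma T/(400L)$, and these rounds are disjoint for different $i$. In all cases,
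\[
R_T\,\mathbf 1\{\vartheta\text{ admissible}\}\ge\frac{q\gamma T}{400L}\sum_{i\in[M]}\mathbf 1_{E_i}.
\]
Taking expectations, some admissible $\vartheta$ has expected regret at least $q\gamma T/6400$.
\end{IEEEproof}

\subsection{Choosing the block size}

If $T\le mD$, Lemma~\ref{lem:basic} proves the theorem. So let $T>mD$. Put $h_*=(D^4/T)^{1/5}$, so that
\[
\sqrt{DT/h_*}=(\rho h_*)^{1/3}T^{2/3}=D^{1/10}T^{3/5}.
\]
Choose $g=\max\{1,\min\{s-1,\lfloor h_*/h\rfloor\}\}$, and let
\[
B'=\min\big\{\sqrt{KmT},\ \sqrt{DT/(hg)},\ (\rho hg)^{1/3}T^{2/3}\big\}.
\]

We claim that $B_T(m)\le\sqrt{mT}+2B'$. If $T\le D^4/h^5$, then $h_*\ge h$. Hence $\frac12\min\{m,h_*\}\le hg\le h_*$, and the claim follows. Otherwise $g=1$ and $h>h_*$, so the last term of $B'$ is at least $D^{1/10}T^{3/5}$. Its middle term equals $\sqrt{DT}$ if $h=1$, and is at least $\sqrt{KmT}$ if $K\le D/(h^2s)$. The claim again follows.

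If $B'\le\sqrt{C'\Lambda mT}$, for a large constant $C'$, then Lemma~\ref{lem:basic} finishes the proof. Otherwise the three terms of $B'$ give
\[
K\ge C'\Lambda,\qquad \frac D{(hg)^2}\ge\frac{C's}g,\qquad (hg)^2\,\frac TD\ge m^3 .
\]
Note that $s/(2g)\le L\le s/g$. The first two inequalities therefore imply the hypotheses of Lemma~\ref{lem:block}, and also $hgM\ge\frac12\min\{Km,D/(hg)\}$. Since $T/D\ge m\ge hg$, the third gives $hg\,(T/D)^2\ge m^3$, and hence
\[
\rho T/\sqrt L\ge\rho T\sqrt{hg/m}\ge(\rho hg)^{1/3}T^{2/3}.
\]
Lemma~\ref{lem:block} now gives regret $\gtrsim B'\ge B_T(m)/3$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:dim} and the Corollaries}

The unit ball of a $k$-dimensional normed space has a $\delta$-net of size at most $(3/\delta)^k$. Also, a cover of $\bS$ by balls of radius $\delta/2$ yields a $\delta$-net inside $\bS$ of no larger size.

A tensor in the first class has a Tucker decomposition with a core in the Frobenius unit ball of dimension $r^N$, and $N$ factors in the operator-norm unit ball of $\mathbb R^{d\times r}$. The tensor is $1$-Lipschitz in each of these $N+1$ arguments. Covering each of them at scale $\delta/(2N+2)$ gives $m\le C(dr+r^N)$.

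A tensor in the second class is a sum of $r$ terms $v_1\otimes v_2\otimes e_k$, where $\|v_1\|,\|v_2\|\le1$ and $e_k$ is a coordinate vector. Covering the vectors $v_1,v_2$ at scale $\delta/(4r)$ gives at most $(d(12r/\delta)^{2d})^r$ points, so $m\le Cdr$. The last two classes are unions of at most $D^s$ unit balls, of dimensions $s$ and $sd$ respectively.

For richness in the first two classes, take the $d^{N-2}\ge r$ slices along the first two modes as cells. A tensor with at most $r$ nonzero slices, each of rank one, is a sum of at most $r$ rank-one tensors. So its multi-linear rank and its total slice rank are both at most $r$. In the third class, take single entries as cells.

The corollaries follow by substituting these values into Theorems~\ref{thm:upper} and~\ref{thm:lower}. We use that $B_T(Cm)\le\sqrt C\,B_T(m)$ for $C\ge1$, and that $r^N\le dr$ when $r\le d^{1/(N-1)}$.\hfill$\blacksquare$

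\end{document}
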